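# Rounding Spectral Ensemble Clustering via Surplus Clusters: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral Ensemble Clustering (SEC) minimizes the $K$-way normalized cut of a co-association matrix by weighted K-means. This discrete problem is often treated as interchangeable with its eigenvector relaxation, although on general graphs their values can differ by an unbounded factor. We determine how far apart they can be for an ensemble. Let $\Lambda$ be the value of the relaxation, and suppose that the basic partitions have at most $K+s$ clusters on average. We prove that the optimal normalized cut is at most an absolute constant times
$$\Lambda+\min\{s\Lambda,\ s^{1/3}\Lambda^{2/3}\},$$
and that no bound in terms of $s$ and $\Lambda$ is smaller by more than a constant factor. Nothing is assumed about cluster sizes or eigengaps, and the constant does not depend on $K$. In particular, the worst-case ratio between the two values is $\Theta(1+s)$ for every $K\ge2$, whereas the improved higher-order Cheeger inequality gives $O((K+s)K^7)$. We also determine how incomplete basic partitions enlarge this ratio.

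**Index Terms**—Consensus clustering, co-association matrix, normalized cut, spectral relaxation, Cheeger inequality

## 1 Introduction

Consensus clustering combines several basic partitions of a data set into one [2]. A prominent family of methods counts how often two instances share a cluster and then partitions the resulting co-association graph [3]. Liu et al. [1] chose the normalized cut as the criterion. They showed that minimizing it is a weighted K-means problem on a sparse binary matrix, and named the method Spectral Ensemble Clustering (SEC).

Two optimization problems go under this name. One ranges over partitions, and it is the one that weighted K-means represents exactly. The other ranges over all orthonormal frames and is solved by eigenvectors. On a general graph the second can be a poor guide to the first. A co-association graph, however, is assembled from partitions, and we may hope that its spectrum remembers this. We therefore ask: *how large can the gap between SEC and its relaxation be, and which property of the ensemble controls it?*

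The answer is the *surplus* $s$, the amount by which the average cluster number of the basic partitions exceeds $K$. Our contributions are as follows. First, we prove the bound in the abstract, for partitions with exactly $K$ clusters. When $s$ is bounded, as it is when every basic partition has $K$ clusters, the relaxation is accurate within an absolute constant. Second, we construct ensembles that attain the bound throughout its range, including the exponent $2/3$. Third, we give a polynomial-time rounding algorithm with ratio $O(1+s)$. Fourth, we show that incomplete basic partitions with at most $K$ clusters and coverage $p\le1/2$ raise the worst-case ratio to order $K/p$.

## 2 Related Work

### 2.1 Ensemble Clustering

Fred and Jain [3] applied hierarchical clustering to the co-association matrix. Dhillon et al. [4] connected normalized cuts with weighted kernel K-means, and Ref. [1] made the feature map explicit for ensembles. Later work addressed scalability [5] and generalization [6]. These studies do not bound the gap between the discrete and relaxed objectives.

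### 2.2 Higher-Order Cheeger Inequalities

Let $\lambda_i$ be the $i$th smallest eigenvalue of the normalized Laplacian, and let $\phi_K$ be the least possible maximum conductance of $K$ disjoint sets. Lee et al. [7] proved $\phi_K\le O(K^2)\sqrt{\lambda_K}$. They and Louis et al. [8] obtained a factor $O(\sqrt{\log K})$ for a constant fraction of the $K$ sets, and Li [9] recently sharpened the dependence on $K$. Square-root bounds do not control the ratio to the relaxation when the eigenvalues are small. Kenter and Radcliffe [11] gave a linear bound that involves the sup-norms of the eigenvectors.

The closest result is that of Kwok et al. [10, Corollary 1.3]: for $l>K$,
$$\phi_K\le O(lK^6)\,\lambda_K/\sqrt{\lambda_l}.$$
With the trace estimate in Theorem 1 and $l\approx2(K+s)$, it bounds our ratio by $O((K+s)K^7)$. Their bounds with better dependence on $K$ give up a fraction of the sets. For bounded $K$, our upper bound follows from [7] and [10]. What is new here is that $K$ disappears entirely while all $K$ clusters are kept.

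### 2.3 Coarsening and Volume Sampling

Loukas [15] studied coarsenings that preserve low eigenvalues, and Ref. [10] approximates one eigenfunction by a step function. Our compression step is a vector-valued counterpart of the latter. It uses radii in the manner of Mettu and Plaxton [16], and an estimate of Fefferman–Phong type [17]. Our merging step applies the volume sampling identity [12], [13] to graph edges, which produces the random forests studied in [14]. We also borrow the ideas of partitions of unity with logarithmic loss [18] and of comparing boundaries with heat flow [19].

## 3 The Gap of Spectral Ensemble Clustering

Let $\pi_1,\dots,\pi_r$ be basic partitions of a set $X$ of $n$ instances. Let $\pi_i$ have $K_i$ clusters, and put $L=\frac1r\sum_iK_i$. The co-association matrix has entries
$$\mathbf S(x,y)=|\{i:\pi_i(x)=\pi_i(y)\}|,$$
diagonal included.

More generally, a *kernel* is a symmetric, entrywise nonnegative, positive semidefinite matrix $\mathbf S$ with positive row sums $w(x)$. Write $\mathbf S(A,B)=\sum_{x\in A,y\in B}\mathbf S(x,y)$. For nonempty $C\subseteq X$, define the volume, cut and conductance by
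$$\mathrm{vol}(C)=\sum_{x\in C}w(x),\qquad \mathrm{cut}(C)=\mathbf S(C,X\setminus C),\qquad \phi(C)=\frac{\mathrm{cut}(C)}{\mathrm{vol}(C)}\le1 .$$
The normalized cut of a partition is $\mathrm{Ncut}(\pi)=\sum_{C\in\pi}\phi(C)$. For $K\le n$, let $\mathrm{OPT}_K$ be its minimum over partitions into exactly $K$ nonempty clusters.

Let $\mathbf D=\mathrm{diag}(w)$ and $\mathbf M=\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$. Denote the eigenvalues of $\mathbf M$ by $1=\mu_1\ge\dots\ge\mu_n\ge0$, with orthonormal eigenvectors $u_i$. Put
$$\lambda_i=1-\mu_i,\qquad \Lambda_K=\sum_{i\le K}\lambda_i,\qquad \tau_K=\sum_{i>K}\mu_i=\mathrm{tr}\,\mathbf M-K+\Lambda_K .$$
We drop the subscript $K$ when it is clear. The notation $\lesssim$ hides only absolute constants.

If $\mathbf P_\pi$ is the orthogonal projection onto the span of $\{\mathbf D^{1/2}\mathbf 1_C:C\in\pi\}$, then
$$\mathrm{Ncut}(\pi)=\mathrm{tr}\big((\mathbf I-\mathbf M)\mathbf P_\pi\big).\tag{1}$$
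Allowing every orthogonal projection of rank $K$ in (1) gives the spectral relaxation, whose value is $\Lambda$. Thus $\Lambda\le\mathrm{OPT}$. If $\Lambda=0$, the graph has at least $K$ components and $\mathrm{OPT}=0$.

### 3.1 From Surplus Clusters to the Gap

Define
$$\Psi(s,\Lambda)=\Lambda+\min\{s\Lambda,\ s^{1/3}\Lambda^{2/3}\}.$$
The proofs of all theorems are deferred to the appendices.

**Theorem 1.** *Let $s\ge0$. Every kernel with $\mathrm{tr}\,\mathbf M\le K+s$ satisfies*
$$\Lambda_K\le\mathrm{OPT}_K\lesssim\Psi(s,\Lambda_K).$$
*Every co-association matrix has $\mathrm{tr}\,\mathbf M\le L$, so one may take $s=\max\{L-K,0\}$.*

**Remark 1.** For $s\ge1$ there are three regimes. The bound has order $s\Lambda$ when $\Lambda\le s^{-2}$, order $s^{1/3}\Lambda^{2/3}$ when $s^{-2}\le\Lambda\le s$, and order $\Lambda$ when $\Lambda\ge s$.

**Remark 2.** Replacing any nonnegative symmetric matrix $\mathbf S$ with positive row sums by $(\mathbf S+\mathbf D)/2$ gives a kernel and halves both $\Lambda$ and $\mathrm{OPT}$. Hence $\mathrm{OPT}_K\lesssim\Psi(n-K,\Lambda_K)$ holds for arbitrary weighted graphs with positive degrees. For an ensemble, Theorem 1 lets $L$ play the role of the number of vertices.

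### 3.2 Optimality

**Theorem 2.** *Let $s\ge0$ be an integer.*

*(a) For every $\Lambda_0>0$, there are a number $K$ and an ensemble with all $K_i\le K+s$ such that $\Lambda_K\le\Lambda_0$ and $\mathrm{OPT}_K\ge\Psi(s,\Lambda_0)/48$.*

*(b) For every $K\ge2$, there is an ensemble with all $K_i\le K+s$ such that $\mathrm{OPT}_K\ge(s+2)\Lambda_K/30>0$.*

**Remark 3.** Most of the ensemble clustering experiments in [1] draw $K_i$ from $[K,\sqrt n]$. By Theorems 1 and 2, the worst-case gap grows in proportion to the surplus that such a choice introduces.

## 4 Rounding the Relaxation

Theorem 1 rests on three results about kernels. The first shrinks the instance. The other two round it, and their bounds move in opposite directions as a spectral parameter varies.

### 4.1 Compression

The *quotient* of $\mathbf S$ by a partition $\sigma$ has the clusters of $\sigma$ as instances and the entries $\mathbf S(C,C')$. It is again a kernel, and its subsets lift to $X$ with unchanged conductance. Its normalized matrix is the compression of $\mathbf M$ to the range of $\mathbf P_\sigma$.

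**Theorem 3.** *Every kernel has a quotient with $K+q$ instances, where $0\le q\le1+16\tau$, whose relaxation value $\bar\Lambda$ satisfies $\Lambda\le\bar\Lambda\le161\Lambda$.*

The coefficient of $K$ in the size of the quotient is exactly one. This is why the surplus, rather than $L$, appears in Theorem 1.

### 4.2 Merging

Consider a kernel on $K+q$ instances with $q\ge1$ and $\Lambda>0$. Fewer than $K$ of the $\lambda_i$ vanish, so there is a unique $\theta>0$ with
$$\sum_{i=1}^{K+q}\frac{\theta}{\theta+\lambda_i}=K.\tag{2}$$
To each pair $x<y$ attach the vector
$$v_{xy}=\sqrt{\mathbf S(x,y)}\,\Big(\mathbf 1_x/\sqrt{w(x)}-\mathbf 1_y/\sqrt{w(y)}\Big).$$
*Volume sampling* selects $q$ pairs with probability proportional to the Gram determinant of their vectors.

**Theorem 4.** *In this setting, the sampled pairs form a forest with $K$ components, and the partition $\pi$ into these components satisfies*
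$$\mathbb E\,\mathrm{Ncut}(\pi)\le(q+1)\min\{\Lambda,\theta\},\qquad \mathrm{Ncut}(\pi)\le\Lambda+q .$$

When $q=0$ we have $\mathrm{OPT}=\Lambda$. Applying Theorem 4 to the quotient of Theorem 3 therefore gives, for every kernel,
$$\mathrm{OPT}\lesssim\min\{(1+\tau)\Lambda,\ 1+\tau+\Lambda\}.\tag{3}$$
Algorithm 1 collects the two steps. Given the eigenvectors, it takes polynomially many arithmetic operations; see [13] for the sampling step. Appendix A shows that its expected normalized cut is $O(1+s)\Lambda$.

**Algorithm 1. Compress and Merge**

**Input:** a kernel $\mathbf S$ and a cluster number $K$ with $\Lambda_K>0$.

**Output:** a partition with $K$ clusters.

1. Embed each instance as $F(x)=(\sqrt{\mu_i}\,u_i(x))_{i\le K}/\sqrt{w(x)}$.
2. For each $x$, find the smallest closed ball about $F(x)$ whose instances $y$ have $\sum_y\mathbf M(y,y)\ge7/8$.
3. Scan the balls of radius less than $\|F(x)\|/2$ in increasing order of radius. Keep each ball that shares no instance with one already kept.
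4. Group the instances by their nearest point among the kept centers and the origin. If there are fewer than $K$ nonempty groups, split them arbitrarily until there are $K$.
5. Merge the groups into $K$ clusters by volume sampling on the quotient.

### 4.3 A Cheeger Inequality Free of $K$

Theorem 4 is strong when $\theta$ is small. The next theorem covers large $\theta$ and is the main step towards the exponent $2/3$.

**Theorem 5.** *In the setting of Eq. (2),*
$$\mathrm{OPT}\lesssim\Lambda+\Lambda/\sqrt\theta .$$

**Remark 4.** The smaller of $q\theta$ and $\Lambda/\sqrt\theta$ is at most $q^{1/3}\Lambda^{2/3}$, whatever the value of $\theta$. This explains the form of $\Psi$.

## 5 Incomplete Basic Partitions

Suppose now that each $\pi_i$ partitions only a subset of $X$, as in the row-segmentation scheme of [1]. Let $\mathbf S(x,y)$ count the basic partitions that contain both instances and place them together. We study the normalized cut of this matrix, which differs from the modified K-means objective in [1, Theorem 6].

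**Theorem 6.** *If every instance occurs in at least $pr>0$ basic partitions, then Theorem 1 holds with $s=\max\{L/p-K,0\}$. If $K\ge2$ and $1/p\ge2$ are integers, the worst-case ratio $\mathrm{OPT}_K/\Lambda_K$ over such ensembles with all $K_i\le K$ is $\Theta(K/p)$.*

**Remark 5.** The same ratio is $\Theta(1)$ for complete partitions. Deleting half of each basic partition can thus bring back a linear dependence on $K$. The lower bound uses chosen subsets and makes no claim about random ones.

## 6 Conclusion

We determined the worst-case gap between SEC and its spectral relaxation, up to an absolute constant, as a function of the surplus and the relaxed value. The bound is free of the data size, the ensemble size and the number of consensus clusters. The constants were not optimized, and their best values remain open.

## Appendix A: Proof of Theorem 1

*Proof.* Let $n_i(x)$ be the size of the cluster of $x$ in $\pi_i$. By the inequality between the arithmetic and harmonic means,
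$$\mathbf M(x,x)=\frac{r}{\sum_in_i(x)}\le\frac1r\sum_i\frac1{n_i(x)}.$$
Since $\sum_x1/n_i(x)=K_i$, we get $\mathrm{tr}\,\mathbf M\le L$.

Now take a kernel with $\mathrm{tr}\,\mathbf M\le K+s$ and $\Lambda>0$, so that $\tau\le s+\Lambda$. Use the first bound in (3) if $\Lambda\le1$ and the second if $\Lambda>1$. In both cases
$$\mathrm{OPT}\lesssim(1+s)\Lambda.\tag{4}$$
The same estimates bound the expected value attained by Algorithm 1.

Next pass to the quotient of Theorem 3. If $q=0$, then $\mathrm{OPT}\le161\Lambda$. Otherwise, Theorems 4 and 5, with the parameter $\theta$ of the quotient, give
$$\mathrm{OPT}\lesssim\Lambda+\min\{(q+1)\theta,\ \Lambda/\sqrt\theta\}\le\Lambda+(q+1)^{1/3}\Lambda^{2/3}.$$
As $q+1\lesssim1+s+\Lambda$, we obtain $\mathrm{OPT}\lesssim\Lambda+(1+s)^{1/3}\Lambda^{2/3}$. Together with (4), this proves the theorem for $s\ge1$. For $s<1$, Eq. (4) suffices. □

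## Appendix B: Proof of Theorem 2

*Proof.* Place $N\ge2$ instances on a path and fix a rational $\varepsilon\in(0,1/2]$. A fraction $\varepsilon$ of the basic partitions pair the endpoints of the odd edges, and a fraction $\varepsilon$ pair the endpoints of the even edges. Unpaired instances are singletons, and the remaining partitions consist only of singletons.

After division by $r$, the matrix $\mathbf S$ has diagonal entries $1$ and weight $\varepsilon$ on each path edge. Thus $1\le w\le2$, and $\mathbf D-\mathbf S$ is $\varepsilon$ times the path Laplacian. The min-max principle gives
$$\lambda_i\le4\varepsilon\sin^2\frac{\pi(i-1)}{2N}\le\frac{10\,\varepsilon(i-1)^2}{N^2}.\tag{5}$$

(a) Let $K\ge2$ be the least integer with $2K^3/(K+s)^2\ge\Lambda_0$, and put $N=K+s$. Choose a rational $\varepsilon$ with
$$\Lambda_0/2\le4\varepsilon K^3/N^2\le\Lambda_0.$$
Then $\varepsilon\le1/2$, and (5) gives $\Lambda_K\le\Lambda_0$. Every cluster of a $K$-partition has cut at least $\varepsilon$, and the volumes add up to at most $2N$. By the Cauchy–Schwarz inequality,
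$$\mathrm{OPT}_K\ge\frac{\varepsilon K^2}{2N}\ge\frac NK\cdot\frac{\Lambda_0}{16}.$$

It remains to check that $\Psi(s,\Lambda_0)\le3(N/K)\Lambda_0$. For $K=2$ this follows from $\Psi\le(1+s)\Lambda_0$. For $K>2$, minimality gives $\Lambda_0>2(K-1)^3/(N-1)^2\ge K^3/(2N^2)$. Hence $(s/\Lambda_0)^{1/3}\le2^{1/3}N/K$, which suffices.

(b) Take $N=s+2$ and add $K-2$ instances that are singletons in every basic partition. There are $K-1$ components, so $0<\Lambda_K\le10\varepsilon/N^2$.

Suppose that $c$ clusters of a $K$-partition meet the path. The other $K-c$ clusters consist of added instances. Hence $2\le c\le N$, and the $c$ clusters contain at most $c-2$ added instances in total. Each of them has cut at least $\varepsilon$ and volume at most $3N$. Therefore $\mathrm{OPT}_K\ge\varepsilon/(3N)\ge N\Lambda_K/30$. □

## Appendix C: Proof of Theorem 3

We first fix notation that Appendix E will also use. Let
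$$\mathbf U=[\sqrt{\mu_1}u_1,\dots,\sqrt{\mu_K}u_K],\qquad F(x)=\mathbf U(x,\cdot)/\sqrt{w(x)},\qquad d_{xy}=\|F(x)-F(y)\|.$$
Then $\mathbf U\mathbf U^\top\preceq\mathbf M\preceq\mathbf I$ and $\|\mathbf U\|_{\rm F}^2=K-\Lambda$. Moreover,
$$\frac12\sum_{x,y}\mathbf S(x,y)d_{xy}^2=\sum_{i\le K}\mu_i\lambda_i\le\Lambda.\tag{6}$$
For a partition $\sigma$, the quantity $\|\mathbf U-\mathbf P_\sigma\mathbf U\|_{\rm F}^2$ is the $w$-weighted K-means cost of $\sigma$ on the points $F(x)$.

Balls are subsets of $X$, measured with $d$. We use two elementary facts about them.

* Consider a property of sets that is inherited by supersets. The least radius at which the closed ball about $x$ has this property is a $1$-Lipschitz function of $x$.
* Given radii $\rho_x$, scan the closed balls in increasing order of radius and keep each one that is disjoint from those already kept. Every scanned $x$ then lies within $2\rho_x$ of a kept center. We call this *greedy selection*.

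*Proof.* Let $\nu(x)=\mathbf M(x,x)$, regarded as a measure on $X$. Its total mass is at least $\mu_1=1$. Let $R_x$ be the least radius of a closed ball about $x$ with mass at least $7/8$, and put
$$\rho_x=\min\{R_x,\|F(x)\|/2\}.$$
The function $\rho$ is $1$-Lipschitz, and the open ball of radius $\rho_x$ about $x$ has mass below $7/8$.

*Step 1: the radii are small.* Put
$$W=\sum_xw(x)\rho_x^2=\sum_{x,y}\mathbf S(x,y)\frac{\rho_x^2+\rho_y^2}2.$$
Call $(x,y)$ near if $d_{xy}<\min\{\rho_x,\rho_y\}$. For a near pair, $(\rho_x^2+\rho_y^2)/2\le\rho_x\rho_y+d_{xy}^2/2$. For any other pair, the smaller radius is at most $d_{xy}$ and the larger at most $2d_{xy}$, so $(\rho_x^2+\rho_y^2)/2\le5d_{xy}^2/2$.

Positive semidefiniteness gives $\mathbf S(x,y)^2\le\nu(x)\nu(y)w(x)w(y)$, whence
$$\mathbf S(x,y)\rho_x\rho_y\le\tfrac12\big(\nu(y)w(x)\rho_x^2+\nu(x)w(y)\rho_y^2\big).$$
The sum of the right side over near pairs is at most $7W/8$. By (6), $W\le5\Lambda+7W/8$, that is, $W\le40\Lambda$.

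*Step 2: the partition.* Apply greedy selection to the instances with $R_x<\|F(x)\|/2$. Every other instance has $\|F(x)\|=2\rho_x$. Hence each $F(x)$ is within $2\rho_x$ of a kept center or of the origin. Let $\sigma$ be the partition by nearest such point, refined to $K$ clusters if it has fewer. Then
$$\|\mathbf U-\mathbf P_\sigma\mathbf U\|_{\rm F}^2\le4W\le160\Lambda .$$

The matrix $\mathbf P_\sigma\mathbf M\mathbf P_\sigma$ dominates $\mathbf P_\sigma\mathbf U\mathbf U^\top\mathbf P_\sigma$, which has rank at most $K$ and trace at least $K-161\Lambda$. The $K$ largest eigenvalues of $\mathbf P_\sigma\mathbf M\mathbf P_\sigma$ therefore sum to at least $K-161\Lambda$. This gives $\bar\Lambda\le161\Lambda$, and interlacing gives $\bar\Lambda\ge\Lambda$.

*Step 3: the number of balls.* Write $\nu=\nu_1+\nu_2$ with $\nu_1(x)=w(x)\|F(x)\|^2$. The measure $\nu_2$ is nonnegative and has total mass $\tau$. So at most $8\tau$ kept balls have $\nu_2$-mass above $1/8$.

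Let $B$ be any other kept ball, with center $z$. Then $\nu_1(B)\ge3/4$. Put $v=F(z)/\|F(z)\|$. The radius is below $\|F(z)\|/2$, so $\langle F(y),v\rangle^2\ge\frac34\|F(y)\|^2$ on $B$. Let $g$ equal $\mathbf Uv$ on $B$ and zero elsewhere. Then $\|g\|^2\ge9/16$, and
$$g^\top\mathbf Mg\ge(g^\top\mathbf Uv)^2=\|g\|^4\ge\tfrac9{16}\|g\|^2.$$
Thus $g$ has Rayleigh quotient at most $7/16$ for $\mathbf I-\mathbf M$.

Suppose there are $h\ge1$ such balls. Their vectors have disjoint supports, and each edge meets at most two supports. Every vector in their span therefore has Rayleigh quotient at most $7/8$, as in [10, Lemma 2.3]. It follows that $\mu_h\ge1/8$, so $h\le K+8\tau$. Counting the origin, $\sigma$ has at most $K+1+16\tau$ clusters. □

## Appendix D: Proof of Theorem 4

*Proof.* We have $\mathbf I-\mathbf M=\sum_{x<y}v_{xy}v_{xy}^\top$, and this matrix has rank at least $q+1$. A linearly independent set $J$ of $q$ edge vectors is a forest with $K$ components. The orthogonal complement of its span is the range of $\mathbf P_\pi$. By (1),
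$$\mathrm{Ncut}(\pi)=\sum_{x<y}\mathrm{dist}(v_{xy},\mathrm{span}\,J)^2\le\mathrm{tr}(\mathbf I-\mathbf M)\le\Lambda+q.$$

Let $e_k$ be the $k$th elementary symmetric polynomial of the $\lambda_i$. By Cauchy–Binet, the Gram determinants of the $k$-subsets of edge vectors sum to $e_k$. Adding a vector to $J$ multiplies the Gram determinant by its squared distance from $\mathrm{span}\,J$. This yields the volume sampling identity [12], [13],
$$\mathbb E\,\mathrm{Ncut}(\pi)=(q+1)\,e_{q+1}/e_q.$$

Every $(q+1)$-subset of $\{1,\dots,K+q\}$ contains an index at most $K$. Hence $e_{q+1}\le\Lambda e_q$.

Finally, take independent Bernoulli variables with means $\lambda_i/(\theta+\lambda_i)$. Their sum equals $k$ with probability proportional to $e_k\theta^{-k}$, and by (2) its mean is $q$. Darroch's theorem [20] states that if a sum of independent Bernoulli variables has an integer mean, then that integer is a mode. Hence $e_{q+1}\le\theta e_q$. □

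## Appendix E: Proof of Theorem 5

We give three lemmas first. All sets in the families below are nonempty. The first lemma finds almost $K$ sets of moderately small conductance.

**Lemma 1.** *Consider a kernel on $K+q$ instances, $q\ge0$, and an integer $b\ge2$. There are at least $K-C_0(\ln b)^2\Lambda-q/b$ disjoint sets of conductance at most $1/8$, where $C_0$ is an absolute constant.*

*Proof.* Use $F$ and $d$ from Appendix C. Let $\rho_x$ now be the least radius at which the closed ball about $x$ either has more than $b$ instances or contains a set of conductance at most $1/8$. This radius exists because $\phi(X)=0$, and it is $1$-Lipschitz. Let $B_x$ be the open ball of radius $\rho_x$ about $x$. Put $W=\sum_xw(x)\rho_x^2$ and $\beta=\ln(b+1)\ge1$. We claim that $W\lesssim\beta^2\Lambda$.

For $\rho_x>0$ define
$$a_x(z)=\frac{2d_{xz}}{\rho_x},\qquad \omega_x(z)=\max\{e^{\beta(1-a_x(z))}-1,\,0\},\qquad p_x=\frac{\omega_x}{\|\omega_x\|_1}.$$
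The support of $\omega_x$ lies in $B_x$, so it has at most $b$ elements. Also $\|\omega_x\|_1\ge\omega_x(x)=b$.

Suppose $\rho_x\ge\rho_y>0$. If $a_x(z)<1$ or $a_y(z)<1$, the triangle inequality and the Lipschitz property give $|a_x(z)-a_y(z)|\le3d_{xy}/\rho_y$. By the mean value theorem,
$$|\omega_x(z)-\omega_y(z)|\le\frac{3\beta d_{xy}}{\rho_y}\big(1+\omega_x(z)+\omega_y(z)\big).$$
Put $\Omega=\max\{\|\omega_x\|_1,\|\omega_y\|_1\}\ge b$. Summing over the at most $2b$ points of the two supports gives $\|\omega_x-\omega_y\|_1\le12\beta d_{xy}\Omega/\rho_y$. Therefore
$$\|p_x-p_y\|_1\le2\|\omega_x-\omega_y\|_1/\Omega\le24\beta d_{xy}/\rho_y.$$

Set $f_z(x)=\rho_x^2p_x(z)$, and $f_z(x)=0$ if $\rho_x=0$. For $\rho_x\ge\rho_y\ge0$ we obtain
$$\sum_z|f_z(x)-f_z(y)|\le\rho_x^2-\rho_y^2+24\beta d_{xy}\rho_y\le13\beta d_{xy}(\rho_x+\rho_y).$$

If $f_z(x)>0$, then $\rho_z\ge\rho_x-d_{xz}>d_{xz}$. So $f_z$ is supported in $B_z$, all of whose nonempty subsets have conductance above $1/8$. Integrating over the level sets of $f_z$ gives
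$$\sum_xw(x)f_z(x)\le4\sum_{x,y}\mathbf S(x,y)|f_z(x)-f_z(y)|.$$
Sum over $z$, and apply Cauchy–Schwarz and (6):
$$W\le104\beta\sum_{x,y}\mathbf S(x,y)d_{xy}\rho_x\le104\beta\sqrt{2\Lambda W}.$$
This proves the claim.

Apply greedy selection to all instances, and suppose it keeps $h$ balls. The partition $\sigma$ by nearest center satisfies $\|\mathbf U-\mathbf P_\sigma\mathbf U\|_{\rm F}^2\le4W$ and $\|\mathbf P_\sigma\mathbf U\|_{\rm F}^2\le h$. Hence $h\ge K-\zeta$, where $\zeta=\Lambda+4W$.

The kept balls are disjoint and nonempty. So at most $(K+q-h)/b\le q/b+\zeta$ of them have more than $b$ instances. Each of the others contains a set of conductance at most $1/8$. □

For $t>0$ let
$$\mathbf S_t=\mathbf D^{1/2}e^{-t(\mathbf I-\mathbf M)}\mathbf D^{1/2}.$$
This is a kernel with the same row sums $w$ and with Laplacian eigenvalues $1-e^{-t\lambda_i}\le t\lambda_i$. Write $\phi_t$ for its conductance. The second lemma transfers sets from $\mathbf S_t$ back to $\mathbf S$.

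**Lemma 2.** *Let $t\ge1$, and let $C_1,\dots,C_k$ be disjoint sets with $\phi_t(C_i)\le1/8$. There are disjoint sets $C_1',\dots,C_k'$ with $\phi(C_i')\le128\,\phi_t(C_i)/\sqrt t$.*

*Proof.* The functions $f_i=\mathbf D^{-1}\mathbf S_t\mathbf 1_{C_i}$ are nonnegative and sum to at most $1$. So the sets $\{f_i>a_i\}$ are disjoint for any thresholds $a_i\in(1/2,3/4)$.

Fix $i$ and drop the index. Put $V=\mathrm{vol}(C)$, $\delta=\phi_t(C)$, $\xi=|f-\mathbf 1_C|$ and $\Delta_{xy}=|f(x)-f(y)|$. The sum of $w\xi$ equals $\delta V$ over $C$, and also over its complement. Hence $\sum w\xi^2\le2\delta V$, and
$$\mathrm{vol}\{f>3/4\}\ge V-4\delta V\ge V/2.$$
The inequality $\lambda e^{-2t\lambda}\le(1-e^{-t\lambda})/t$, applied to the spectral expansion of $\mathbf D^{1/2}\mathbf 1_C$, gives
$$\tfrac12\sum_{x,y}\mathbf S(x,y)\Delta_{xy}^2\le\delta V/t.$$

If some threshold in $(1/2,3/4)$ separates $x$ from $y$, then either $\Delta_{xy}\ge1/8$ or $f(x)\in(3/8,7/8)$. In both cases $8(\Delta_{xy}+\xi(x))\ge1$. By Cauchy–Schwarz,
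$$\int_{1/2}^{3/4}\mathrm{cut}\{f>a\}\,da\le4\sum_{x,y}\mathbf S(x,y)\Delta_{xy}\big(\Delta_{xy}+\xi(x)\big)\le\frac{8\delta V}t+\frac{8\delta V}{\sqrt t}.$$
Some threshold therefore gives cut at most $64\delta V/\sqrt t$ and volume at least $V/2$. □

The third lemma enlarges a cheap family with the help of a larger one. It pays for only as many sets of the larger family as the difference in size.

**Lemma 3.** *Let $\mathcal A$ be a family of $k\ge0$ disjoint sets with total conductance $\Phi$. Let $\mathcal B$ be a family of $k+g$ disjoint sets, $g\ge1$, each of conductance at most $\eta$. Then there are at least $k+g/3$ disjoint sets with total conductance at most $16\Phi+3g\eta$.*

*Proof.* At most $k$ members of $\mathcal B$ contain more than half the volume of some $A\in\mathcal A$. Choose $g$ other members.

Split each chosen $B$ into the pieces $B\cap A$ with $\mathrm{vol}(A)\le2\,\mathrm{vol}(B)$, and one remainder. The cuts of these pieces sum to at most $\mathrm{cut}(B)+2\sum_A\mathbf S(B\cap A,B\setminus A)$, where the sum is over those $A$. So some nonempty piece $B'$ has
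$$\phi(B')\le\eta+4\sum_{A\in\mathcal A}\frac{\mathbf S(B\cap A,B\setminus A)}{\mathrm{vol}(A)}.$$
Summing over the chosen sets gives $\sum\phi(B')\le g\eta+4\Phi$.

Every $A$ that meets $B'$ has $\mathrm{vol}(A)\ge2\,\mathrm{vol}(B')$. If $B'=B\cap A$, this holds by the choice of $B$. If $B'$ is the remainder, it holds by the definition of the pieces. Consequently
$$\sum_A\frac{\mathrm{vol}(A\cap B')}{\mathrm{vol}(A)}\le\frac12\quad\text{for each }B'.$$

Put $A'=A\setminus\bigcup B'$, and discard $A'$ if $\mathrm{vol}(A')<\mathrm{vol}(A)/4$. By the last display, at most $2g/3$ sets are discarded. We also have
$$\mathrm{cut}(A')\le\mathrm{cut}(A)+\sum_{B'}\mathbf S(A',A\cap B'),\qquad \sum_A\frac{\mathbf S(A',A\cap B')}{\mathrm{vol}(A)}\le\frac{\phi(B')}2.$$
The surviving sets $A'$ thus have total conductance at most $4\Phi+2\sum\phi(B')$. Together with the $g$ sets $B'$, they form the required family. □

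*Proof of Theorem 5.* We choose a time scale, build two families of sets, and combine them.

*Step 1: the time scale.* Eq. (2) gives
$$\sum_{i>K}\frac\theta{\theta+\lambda_i}=\sum_{i\le K}\frac{\lambda_i}{\theta+\lambda_i}\le\frac\Lambda\theta.$$
Let $Z(t)=\sum_{i>K}e^{-t\lambda_i}$. For $0<t\le1/\theta$ we have $e^{-t\lambda}\le(1+t\lambda)^{-1}\le(t(\theta+\lambda))^{-1}$, so $Z(t)\le\Lambda/(t\theta^2)$. Since $Z(0)=q>0$, some $t\in(0,1/\theta]$ satisfies $Z(t)=t\Lambda$. Fix this $t$ and put $m=t\Lambda$ and $u=t\theta\le1$. Then
$$Z(t/\kappa)\le\kappa m/u^2\qquad\text{for all }\kappa\ge1.\tag{7}$$
If $t<1$, then $q/e\le Z(t)\le\Lambda$, and Theorem 4 gives $\mathrm{OPT}\le4\Lambda$. Assume from now on that $t\ge1$.

*Step 2: a cheap family.* The kernel $\mathbf S_t$ has $\Lambda_K(\mathbf S_t)\le m$ and $\tau_K(\mathbf S_t)=m$. By (3), using the first bound if $m\le1$ and the second otherwise, $\mathrm{OPT}_K(\mathbf S_t)\lesssim m$. In an optimal partition, at most $C_1m$ clusters have $\phi_t>1/8$, for an absolute constant $C_1$.

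Apply Lemma 2 to the other clusters. We get $k\ge K-C_1m$ disjoint sets with total conductance
$$\Phi\lesssim m/\sqrt t=\Lambda\sqrt t\le\Lambda/\sqrt\theta .$$
If $k=K$, go to Step 5. Otherwise $m\ge1/C_1$.

*Step 3: a large family.* Put $\lambda_*=4\ln(2/u)/t$. By (7), the eigenvalues above $\lambda_*$ contribute at most $e^{-t\lambda_*/2}Z(t/2)\le m/2$ to $Z(t)=m$. So at least $m/2$ indices $i>K$ have $\lambda_i\le\lambda_*$.

Let $j=\lfloor m/4\rfloor$ and $K'=K+2j$. Let $\kappa=a/u$, where $a\ge3$ is an absolute constant chosen below. Since $2/u\le\kappa$,
$$\Lambda_{K'}(\mathbf S_{t/\kappa})\le\frac t\kappa\Big(\Lambda+\frac{m\lambda_*}2\Big)\lesssim\frac{m\ln\kappa}\kappa,\qquad \tau_{K'}(\mathbf S_{t/\kappa})\le Z(t/\kappa)\le\kappa^3m .$$

Apply Theorem 3 to $\mathbf S_{t/\kappa}$ with $K'$ clusters. The quotient has $K'+q'$ instances, where $q'\le1+16\kappa^3m\lesssim\kappa^3m$. Apply Lemma 1 to this quotient with $b=\lceil\kappa^4\rceil$, and lift the sets to $X$. We obtain at least
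$$K'-O\big(m(\ln\kappa)^3/\kappa\big)$$
disjoint sets with $\phi_{t/\kappa}\le1/8$. The implied constant does not depend on $a$. Choose $a$ so that the error term is at most $m/4$ for all $\kappa\ge a$. The number of sets is an integer, so it is at least $K'-j=K+j$.

If $t/\kappa\ge1$, apply Lemma 2 to these sets. Otherwise use the trivial bound $\phi\le1$. In either case we have a family $\mathcal B$ of $K+j$ disjoint sets, each of conductance at most $\eta=16\sqrt{\kappa/t}$. Note that
$$m\eta=16\sqrt a\;\Lambda/\sqrt\theta .$$

*Step 4: combining the families.* The difference in size is $g=K+j-k\le(C_1+1)m$. While the cheap family has fewer than $K$ sets, enlarge it by Lemma 3, always with the same $\mathcal B$. Each round multiplies $g$ by at most $2/3$. Once $g\le m/4$ we have $g\le j$, and the family has at least $K$ sets. The number of rounds is thus bounded by an absolute constant, and the final total conductance is
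$$O(\Phi+m\eta)=O(\Lambda/\sqrt\theta).$$

*Step 5: from sets to a partition.* Keep $K$ of the sets, and add all uncovered instances to the one of largest volume. Its cut is now at most the sum of the other cuts, and its volume is at least each of the other volumes. So the total conductance at most doubles. □

## Appendix F: Proof of Theorem 6

*Proof.* The matrix $\mathbf S$ is the sum of $\mathbf 1_C\mathbf 1_C^\top$ over all basic clusters $C$, so it is a kernel. Suppose that $x$ occurs in $r_x\ge pr$ partitions. With sums over those partitions,
$$\mathbf M(x,x)=\frac{r_x}{\sum_in_i(x)}\le\frac1{pr}\sum_i\frac1{n_i(x)}.$$
Hence $\mathrm{tr}\,\mathbf M\le L/p$, and Theorem 1 gives both upper bounds.

For the lower bound put $g=1/p$, and take the ensemble of Theorem 2(b) with $s=(g-1)K$. It has $gK$ instances and clusters of size at most two. Each basic partition therefore has between $g$ and $gK$ clusters. Distribute these among $g$ incomplete partitions, each with between $1$ and $K$ clusters. The matrix $\mathbf S$ is unchanged, and every instance occurs in a fraction $p$ of the new partitions. The ratio is at least $(g-1)K/30\ge K/(60p)$. □

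## References

[1] H. Liu, J. Wu, T. Liu, D. Tao, and Y. Fu, "Spectral ensemble clustering via weighted K-means: Theoretical and practical evidence," *IEEE Trans. Knowl. Data Eng.*, vol. 29, no. 5, 2017.

[2] A. Strehl and J. Ghosh, "Cluster ensembles: A knowledge reuse framework for combining multiple partitions," *J. Mach. Learn. Res.*, vol. 3, pp. 583–617, 2002.

[3] A. Fred and A. Jain, "Combining multiple clusterings using evidence accumulation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, no. 6, pp. 835–850, 2005.

[4] I. Dhillon, Y. Guan, and B. Kulis, "Kernel K-means: Spectral clustering and normalized cuts," in *Proc. KDD*, 2004, pp. 551–556.

[5] D. Huang, C.-D. Wang, J.-S. Wu, J.-H. Lai, and C.-K. Kwoh, "Ultra-scalable spectral clustering and ensemble clustering," arXiv:1903.01057, 2019.

[6] X. Zhang et al., "Generalization performance of ensemble clustering: From theory to algorithm," arXiv:2506.02053, 2025.

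[7] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," in *Proc. STOC*, 2012; arXiv:1111.1055.

[8] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," in *Proc. STOC*, 2012; arXiv:1111.0965.

[9] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[10] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," in *Proc. STOC*, 2013; arXiv:1301.5584.

[11] F. Kenter and M. Radcliffe, "A linear k-fold Cheeger inequality," arXiv:1501.01741, 2015.

[12] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, pp. 225–247, 2006.

[13] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012; arXiv:1104.1732.

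[14] L. Avena and A. Gaudillière, "Two applications of random spanning forests," *J. Theoret. Probab.*, vol. 31, 2018.

[15] A. Loukas, "Graph reduction with spectral and cut guarantees," *J. Mach. Learn. Res.*, vol. 20, 2019.

[16] R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, 2003.

[17] C. Fefferman, "The uncertainty principle," *Bull. Amer. Math. Soc.*, vol. 9, 1983.

[18] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, 2005.

[19] M. Ledoux, "A simple analytic proof of an inequality by P. Buser," *Proc. Amer. Math. Soc.*, vol. 121, 1994.

[20] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, pp. 1317–1321, 1964.
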